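# The Labeling Cost of Consistency in RLHF: Reconciling Majority Rule with Preference Matching Using the Fewest Labelers

Claude

*Autonomous unpublished manuscript*

## Abstract

Reward modeling in Reinforcement Learning from Human Feedback (RLHF) can overrule a clear majority of labelers. A recent remedy, Copeland RLHF, labels each comparison by the majority vote of a panel. It requires many labelers and gives up preference matching. We determine how many labelers are really needed. Consider $n$ responses, majorities of margin at least $\gamma\le 1/4$, and a fraction $\eta\le n^{-4}$ of corrupted panels. Over all ways of processing the votes and all convex losses of the reward difference, the smallest panel that guarantees majority, pairwise majority, or Condorcet consistency has size

$$
\Theta\left(\frac{\ln n}{\gamma}+\frac{(\ln n)^2}{\gamma^2\ln(1/\eta)}\right).
$$

The ordinary Bradley–Terry loss attains this bound if votes are collected until one response has a prescribed lead. On uncorrupted data, the same objective also satisfies Pareto optimality, preference matching, and preference equivalence. For majority and Condorcet consistency without corruption, we find the exact leading constant: the optimal panel size is asymptotic to $(\ln n)/\kappa(\gamma)$, where $\kappa$ is explicit and $\kappa(\gamma)\sim(1+\sqrt2)\gamma$ for small $\gamma$. Majority vote needs about $2(\ln n)/\gamma^2$ labelers.

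## 1 Introduction

Large language models are commonly aligned with human preferences through RLHF (Ouyang et al., 2022). Labelers compare pairs of responses, and a reward model is fitted to their answers with the Bradley–Terry (BT) loss (Bradley and Terry, 1952). Many variants keep this structure and replace the logistic loss by another convex function of the reward difference (Tang et al., 2024).

When labelers disagree, this procedure acts as a voting rule. The BT loss implements the Borda count (Siththaranjan et al., 2024), so a response that wins every pairwise majority contest may not receive the highest reward. Xiao et al. (2025) showed that training on the majority outcome of each comparison implements the Copeland rule instead, which restores the classical majority axioms. They also proposed axioms for generative models. The most basic is *preference matching*: if the population's preferences follow a BT model, the method should recover that model.

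Two difficulties remain. First, Copeland RLHF respects the majority of the labels that were collected. It respects the majority of the population only when the panels are large enough, and Xiao et al. identify the demand for labelers as their main limitation. Second, majority vote distorts the strength of preferences, so it loses preference matching. Earlier theory covers the two extremes: convex pairwise losses are inconsistent with single labels, and consistency returns as the number of aggregated labels tends to infinity (Duchi et al., 2010, 2013). This leaves the following question:

> *How many labelers per comparison does reward modeling need in order to respect the majority, and must it give up preference matching to do so?*

We first show that preference matching can be kept. Ask labelers one at a time, stop when one response leads by $d$ votes, and discard the comparison if this has not happened after $k$ votes. This classical stopping rule raises the odds of every comparison to the power $d$. It therefore amplifies majorities while mapping BT models to BT models. The resulting objective, which we call *Lead RLHF*, satisfies all four classical axioms considered by Xiao et al., together with preference matching and preference equivalence.

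Secondly, we prove our main result: no convex loss of the reward difference can improve on the panel size of Lead RLHF by more than an absolute constant. The lower bound allows an arbitrary convex function for every possible vector of votes. It holds for each majority axiom separately, and it is tight jointly in the number of responses, the margin, and the tolerated corruption.

Finally, we determine the exact asymptotic panel size for majority and Condorcet consistency on uncorrupted data. For small margins, training only on unanimous panels comes within a factor of about $1.21$ of the optimum, whereas majority vote is off by a factor of order $1/\gamma$.

## 2 Preliminaries: Reward Modeling with Panels of Labelers

**Preference Profiles.** Fix a prompt with responses $y_1,\dots,y_n$, where $n\ge3$. A *profile* is a probability distribution over strict rankings of the responses. We write $\mathcal P(y_i\succ y_j)$ for the share of the population that prefers $y_i$ to $y_j$, and

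$$
x_{ij}=2\mathcal P(y_i\succ y_j)-1
$$

for the corresponding *margin*. A profile is *connected* if the directed graph with an edge $i\to j$ whenever $\mathcal P(y_i\succ y_j)>0$ is strongly connected. This is the condition under which the standard BT loss has a minimizer (Zermelo, 1929; Ford, 1957). We write $\sigma(u)=1/(1+e^{-u})$.

**Reward Modeling.** A uniformly random ordered pair $(y_i,y_j)$ is shown to $k$ labelers drawn independently from the profile. Their votes form a vector $V^{ij}\in\{\pm1\}^k$, where $+1$ is a vote for $y_i$.

**Definition 2.1 (Convex Objective).** A *convex objective with panel size $k$* assigns to each $v\in\{\pm1\}^k$ a convex function $\ell_v:\mathbb R\to\mathbb R$ that is bounded below. The learned rewards are the minimizers of

$$
\mathcal L(r)=\sum_{i\ne j}\mathbb E\,\ell_{V^{ij}}(r_i-r_j),\qquad r\in\mathbb R^n. \tag{1}
$$

Under *$\eta$-corruption*, each $V^{ij}$ is replaced with probability $\eta$ by a draw from an arbitrary distribution, which may depend on $(i,j)$.

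This class includes the logistic, hinge, exponential, and squared losses. It also includes soft labels, agreement-dependent weights or margins, early stopping, and discarded comparisons. The functions $\ell_v$ may be tuned to $n$, $\gamma$, and $\eta$. Standard RLHF is the logistic loss with $k=1$. Copeland RLHF is the logistic loss applied to the majority of an odd number of votes.

**Definition 2.2 (Majority Axioms).** Let $0<\gamma<1$. An objective satisfies one of the following axioms *with margin $\gamma$* if the stated property holds for every profile and every minimizer.

1. **Majority consistency.** A response ranked first by at least a $(1+\gamma)/2$ share of the population has the strictly highest reward.
2. **Pairwise majority consistency.** If some ranking satisfies $x_{ij}\ge\gamma$ whenever it places $y_i$ above $y_j$, then the rewards strictly follow that ranking.
3. **Condorcet consistency.** If $x_{ij}\ge\gamma$ for all $j\ne i$, then $y_i$ has the strictly highest reward.

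The axiom holds *under $\eta$-corruption* if it holds for every choice of the corrupting distributions.

For an electorate of $m\ge2$ equally weighted labelers, taking $\gamma=1/m$ gives the usual axioms. We also use three properties from Xiao et al. (2025) that involve no margin.

4. **Pareto optimality.** If $\mathcal P(y_i\succ y_j)=1$, then $r_i>r_j$.
5. **Preference matching.** If $\mathcal P(y_i\succ y_j)=p_i/(p_i+p_j)$ for all $i\ne j$ and some positive probability vector $p$, then $\operatorname{softmax}(r)=p$.
6. **Preference equivalence.** If a relabeling of the responses preserves the profile and maps $y_i$ to $y_j$, then $r_i=r_j$.

We omit their remaining axiom, group preference matching, because its target depends on how the labelers are grouped. Consider two labelers with rankings $y_1\succ y_2\succ y_3$ and $y_3\succ y_2\succ y_1$. As one group, they match the uniform distribution. As two groups, in the limiting convention of that paper, they give $(1/2,0,1/2)$. The uniqueness claimed there therefore fails on this profile.

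## 3 Majority Axioms and Preference Matching in One Objective

### 3.1 What Does Majority Vote Cost?

**Proposition 3.1.** *Let $k\ge3$ be odd, and let $\delta_k$ be the probability that the majority of $k$ votes goes against a margin of $\gamma$. Copeland RLHF is Condorcet consistent with margin $\gamma$ if and only if $n\delta_k<1$. It fails preference matching under every fixed rescaling of the reward.*

By Cramér's theorem, $\delta_k=(1-\gamma^2)^{k/2+o(k)}$. For small margins, Copeland RLHF thus needs about $2(\ln n)/\gamma^2$ labelers per comparison.

### 3.2 Lead RLHF

Fix integers $1\le d\le k$, and read the votes in order. If one response gains a lead of $d$ votes, stop, call it the winner $y_{\mathrm w}$, call the other response $y_{\mathrm l}$, and incur the loss $-\ln\sigma\big(d(r_{\mathrm w}-r_{\mathrm l})\big)$. If neither response gains this lead within $k$ votes, incur no loss. When $k=d$, only unanimous panels are used.

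Let $w(x)$ be the probability that a response with margin $x$ is declared the winner. Up to a constant factor, the objective of *Lead RLHF* is

$$
-\sum_{i\ne j}w(x_{ij})\ln\sigma\big(d(r_i-r_j)\big). \tag{2}
$$

**Theorem 3.2.** *On every connected profile, (2) has a minimizer, which is unique up to an additive constant.*

*(a) Lead RLHF satisfies Pareto optimality, preference matching, and preference equivalence.*

*(b) Let $S$ be a nonempty proper subset of the responses with $x_{ij}\ge\gamma$ for all $i\in S$ and $j\notin S$. The fraction of these pairs with $r_i\le r_j$ is less than $2\big(\frac{1-\gamma}{1+\gamma}\big)^d$.*

*(c) Majority and Condorcet consistency hold with margin $\gamma$ if $\big(\frac{1+\gamma}{1-\gamma}\big)^d\ge2(n-1)$. All three majority axioms hold if $\big(\frac{1+\gamma}{1-\gamma}\big)^d\ge n^2/2$.*

In particular, $k=d=\lceil(\ln n)/\gamma\rceil$ gives all six properties. The bound in part (b) does not involve $n$, so it also applies to very large response spaces. The proof rests on a form of the gambler's ruin identity (Wald, 1947) that survives truncation at $k$ votes.

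**Lemma 3.3.** *The function $w$ is nondecreasing, is positive on $(-1,1]$, and satisfies*

$$
w(-x)(1+x)^d=w(x)(1-x)^d .
$$

Small panels have a price. On a close comparison, a unanimous panel is rare, so most of the data is discarded and a few corrupted panels can outweigh what remains. Raising $k$ above $d$ repairs this. The next section shows that the resulting trade-off is optimal.

## 4 The Optimal Number of Labelers

### 4.1 Optimality of Lead RLHF

Choose any one of the three majority axioms. Let $k^*(n,\gamma,\eta)$ be the smallest panel size of a convex objective that satisfies it with margin $\gamma$ under $\eta$-corruption.

**Theorem 4.1 (Optimal Panel Size).** *There are absolute constants $c,C>0$ such that, for all $n\ge3$, $0<\gamma\le1/4$, and $0\le\eta\le n^{-4}$,*

$$
cK\le k^*(n,\gamma,\eta)\le CK,
\qquad
K=\frac{\ln n}{\gamma}+\frac{(\ln n)^2}{\gamma^2\ln(1/\eta)} .
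$$

*The second term is zero when $\eta=0$. Lead RLHF attains the upper bound for all three axioms simultaneously.*

The theorem has three consequences. No fixed panel size works for all margins, even with three responses. If the method must tolerate corruption $\eta=n^{-A}$ for a fixed $A\ge4$, then order $(\ln n)/\gamma^2$ labelers are necessary, so the demand for labelers observed by Xiao et al. applies to every convex objective. Lastly, requiring all six properties, with properties 4–6 on uncorrupted data, costs only a constant factor more than requiring majority consistency alone.

### 4.2 The Exact Threshold

Define

$$
\kappa(\gamma)=\frac12\ln\frac{1+\gamma}{1-\gamma}+\ln\frac{1+2\xi_*}{\sqrt{1-\xi_*^2}},
\qquad
\xi_*=\frac{\gamma^2+\gamma\sqrt{\gamma^2+8}}4 .
$$

**Theorem 4.2 (Exact Threshold).** *Let $0<\gamma<1$, let $\eta=0$, and let $k\ge2$ be even.*

*(a) If $n\le e^{\kappa(\gamma)k}/6$, then some convex objective with panel size $k$ is majority consistent and Condorcet consistent with margin $\gamma$.*

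*(b) If $n>3+\dfrac{3k}{\gamma(1-\gamma^2)}e^{\kappa(\gamma)k}$, then no convex objective with panel size $k$ has either property.*

*Consequently, for these two axioms and fixed $\gamma$,*

$$
k^*(n,\gamma,0)=\frac{\ln n}{\kappa(\gamma)}+O_\gamma(\ln\ln n).
$$

The table compares the panel sizes for Condorcet consistency as $n\to\infty$.

| Objective | Panel size divided by $\ln n$ | As $\gamma\to0$ |
|---|---|---|
| Copeland RLHF | $2/\ln\frac1{1-\gamma^2}$ | $2/\gamma^2$ |
| Lead RLHF with $k=d$ (sufficient) | $1/\ln\frac{1+\gamma}{1-\gamma}$ | $1/(2\gamma)$ |
| Best convex objective | $1/\kappa(\gamma)$ | $1/\big((1+\sqrt2)\gamma\big)$ |

### 4.3 Why Do Convex Objectives Need Large Panels?

Suppose $y_1$ narrowly beats $y_2$, and both beat every other response. Their direct comparison competes with $n-2$ comparisons against other opponents. It can decide their order only if the gradient from those opponents is almost insensitive to the size of the winning margin. This gradient is a polynomial of degree at most $k$ in the margin, and convexity restricts its coefficients.

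To make this precise, let

$$
B_t(x)=\binom kt2^{-k}(1+x)^t(1-x)^{k-t}
$$

be the probability of $t$ positive votes at margin $x$. For a polynomial $f$ of degree at most $k$, we call the numbers $f_t$ in $f=\sum_tf_tB_t$ its *coefficients*. Note that $f$ is odd exactly when $f_t=-f_{k-t}$ for all $t$.

**Lemma 4.3.** *Let $\gamma\le1/4$ and $\eta<1$. Suppose a convex objective with panel size $k$ satisfies one of the majority axioms with margin $\gamma$ under $\eta$-corruption. Then there are an odd polynomial $F$ and a polynomial $h$ with nonnegative coefficients, both of degree at most $k$, such that $E=h-F$ satisfies*

$$
F(\gamma)\ge n-2,\qquad |E|\le1\ \text{ on }[\gamma,1/2],\qquad \max_t|E_t|\le2/\eta .
$$

*For majority or Condorcet consistency, any $\gamma\in(0,1)$ is allowed, and the interval can be taken to be $[\gamma,1]$.*

Both lower bounds follow by bounding $F(\gamma)$ under these constraints.

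## 5 Related Work

Axiomatic failures of reward modeling were established by Noothigattu et al. (2020), Siththaranjan et al. (2024), and Ge et al. (2024). Hollender and Kraiczy (2026) extended them to polynomial and ReLU reward classes, and Halpern et al. (2026) survey the area. The closest work to ours is by Xiao et al. (2025), whose axioms we adopt, and by Duchi et al. (2010, 2013). The latter proved that convex pairwise losses fail even on acyclic preferences, and obtained consistency through aggregation of growing order. Calauzènes et al. (2012) and Ramaswamy and Agarwal (2016) proved further impossibility results for convex ranking surrogates. To our knowledge, the optimal finite panel size was not previously known. Repeated labels have also been studied for classification (Cheng et al., 2022) and for ranking by average utility (Aiyer and Shao, 2026).

Other approaches leave the class in Definition 2.1. An et al. (2026) use non-convex surrogates, and Kim et al. (2025) infer population shares from pairwise data. Nash learning (Munos et al., 2024) is Condorcet consistent (Maura-Rivero et al., 2025), although Shi et al. (2025) found obstacles to preference matching in that framework.

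Stopping at a fixed lead is Wald's sequential test, and it is already used for quality control in crowdsourcing (Boyarskaya and Ipeirotis, 2021). Our contribution concerns its axiomatic properties and its optimality. The hard profiles use the cancellation idea of McGarvey (1953). The extremal problem in Lemma 4.3 is related to polynomial approximation of the sign function (Eremenko and Yuditskii, 2007), which is the special case of constant $h$.

## 6 Conclusion

We determined the number of labelers per comparison that convex reward modeling needs in order to respect population majorities. A sequential stopping rule combined with the usual BT loss is optimal up to a constant factor, and it preserves preference matching.

Our results concern population minimizers, uniformly sampled pairs, and the maximum panel size. We do not prove a lower bound on the total number of labels in a finite dataset. Listwise losses, losses that depend on more than the reward difference, and non-convex losses lie outside the lower bounds.

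**Broader Impacts.** This work is theoretical. It indicates that the way disagreement is filtered matters for minorities: majority vote distorts their share, while a lead rule preserves it whenever preferences follow a BT model.

## A Proofs of Technical Results in Section 3

### A.1 Proof of Proposition 3.1

Let $m_{ij}$ be the probability that $y_i$ wins the panel's vote against $y_j$. Since $m_{ij}+m_{ji}=1$, a minimizer of $-\sum_{i\ne j}m_{ij}\ln\sigma(r_i-r_j)$ orders the responses by the scores $\sum_{j\ne i}m_{ij}$ (Xiao et al., 2025, Lemma A.1).

A Condorcet winner with margin $\gamma$ scores at least $(n-1)(1-\delta_k)$, and every rival scores at most $n-2+\delta_k$. The first number exceeds the second exactly when $n\delta_k<1$. Both bounds are attained by the connected profile with weight $(1+\gamma)/2$ on $y_1\succ y_2\succ\dots\succ y_n$ and the remaining weight on $y_2\succ\dots\succ y_n\succ y_1$.

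For the second claim, take a Plackett–Luce profile in which $y_1$ beats each other response with probability $P$ and the others are tied. Let $m(P)$ be the probability that $y_1$ wins a panel. Preference matching after rescaling would require

$$
\frac{m(P)}{1-m(P)}=\Big(\frac P{1-P}\Big)^\beta
$$

for a fixed $\beta$ and all $P\in(0,1)$. As $P\to0$, the left side is asymptotic to $\binom k{(k+1)/2}P^{(k+1)/2}$. The binomial coefficient exceeds one, so this is impossible. ∎

### A.2 Proof of Lemma 3.3

If the running sum of the votes reaches $+d$ before $-d$ and within $k$ steps, it still does so after some negative votes are made positive. A monotone coupling shows that $w$ is nondecreasing. Also $w(x)\ge((1+x)/2)^d$.

A winning vote sequence, cut at its stopping time, has $s+d$ positive votes and $s$ negative votes for some $s$. Its probability is $\big(\frac{1+x}2\big)^d\big(\frac{1-x^2}4\big)^s$. Summing over these sequences shows that $w(x)$ is $(1+x)^d$ times an even function of $x$. ∎

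### A.3 Proof of Theorem 3.2

We have $w(x_{ij})>0$ exactly when $\mathcal P(y_i\succ y_j)>0$. Existence and uniqueness follow from the Zermelo–Ford theorem: a weighted BT loss whose positive weights form a strongly connected graph has a unique minimizer up to shifts.

Write $w_{ij}=w(x_{ij})$. The first-order conditions are

$$
D_i:=\sum_{l\ne i}\Big[w_{il}\,\sigma\big(d(r_l-r_i)\big)-w_{li}\,\sigma\big(d(r_i-r_l)\big)\Big]=0 .
$$

**Part (a).** Suppose $\mathcal P(y_i\succ y_j)=1$ and $r_i\le r_j$. Individual rankings are transitive, so $x_{il}\ge x_{jl}$ for all $l\notin\{i,j\}$. Since $w$ is nondecreasing, the $l$-th term of $D_i$ is at least the $l$-th term of $D_j$. The term for the pair $\{i,j\}$ is positive in $D_i$ and negative in $D_j$. Thus $D_i>D_j$, a contradiction. This proves Pareto optimality.

If $\mathcal P(y_i\succ y_j)=p_i/(p_i+p_j)$, then Lemma 3.3 gives $w_{ij}/w_{ji}=(p_i/p_j)^d$. The choice $r_i=\ln p_i$ therefore minimizes the contribution of every pair separately. This proves preference matching.

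A relabeling that preserves the profile also preserves (2), so it fixes the unique minimizer with $\sum_ir_i=0$. This proves preference equivalence.

**Part (b).** Sum the equations $D_i=0$ over $i\in S$. The pairs inside $S$ cancel, leaving

$$
\sum_{i\in S,\,j\notin S}w_{ij}\,\sigma\big(d(r_j-r_i)\big)=\sum_{i\in S,\,j\notin S}w_{ji}\,\sigma\big(d(r_i-r_j)\big). \tag{3}
$$

Every pair with $r_i\le r_j$ contributes at least $w(\gamma)/2$ to the left side. The right side is less than $|S|(n-|S|)\,w(-\gamma)$. Lemma 3.3 now gives the claim.

**Part (c).** For Condorcet consistency, apply (b) to the set containing only the winner. A majority winner with margin $\gamma$ is also a Condorcet winner with margin $\gamma$. For pairwise majority consistency, apply (b) to each initial segment of the majority ranking and use $|S|(n-|S|)\le n^2/4$. ∎

## B Proofs of Technical Results in Section 4

Both theorems rely on Lemma 4.3, so we prove it first.

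### B.1 Proof of Lemma 4.3

The index $c$ ranges over $\{3,\dots,n\}$.

**Step 1: Two families of profiles.** For the first family, split $\{y_3,\dots,y_n\}$ into ordered lists $S$ and $T$, and mix the rankings

$$
(S,\ y_1,\ T)\qquad\text{and}\qquad(T^{\mathrm{rev}},\ S^{\mathrm{rev}},\ y_1)
$$

equally. Then $y_1$ has margin $-1$ against every member of $S$, and all other margins vanish. Choosing $S$ at random gives $y_1$ arbitrary margins in $[-1,0]$ against the $y_c$. Place $y_2$ on top of all these rankings, and give this population weight $(1-\gamma)/2$. Give the same weight to a population of the same kind with $y_1$ and $y_2$ exchanged. Put the remaining weight $\gamma$ on $y_1\succ\dots\succ y_n$.

The resulting profile has $x_{12}=\gamma$ and $x_{cc'}=\gamma$ for $c<c'$. The margins $x_{1c}$ and $x_{2c}$ can be prescribed independently in $[\gamma,(1+\gamma)/2]$, and we restrict them to $J=[\gamma,1/2]$. A $(1+\gamma)/2$ share ranks $y_1$ first. Each of the three axioms therefore requires $y_1$ to have the strictly highest reward.

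For the second family, let $R$ be the block $\{y_3,\dots,y_n\}$ in uniformly random order. Let $x,x'\in J=[\gamma,1-\varepsilon_0]$, where $\varepsilon_0>0$ is small. Give the rankings

$$
(y_1,y_2,R),\qquad(y_1,R,y_2),\qquad(y_2,y_1,R),\qquad(y_2,R,y_1)
$$

the weights $\frac{\gamma+x'}2$, $\frac{1-x'}2$, $\frac{x-\gamma}2$, and $\frac{1-x}2$. Then $x_{12}=\gamma$, $x_{1c}=x$, $x_{2c}=x'$, and $x_{cc'}=0$. Again a $(1+\gamma)/2$ share ranks $y_1$ first. Majority and Condorcet consistency each require $y_1$ to have the strictly highest reward.

Fix one of the two families. Let $B(x)=(B_t(x))_t$, and define

$$
\mathcal Q=\big\{(1-\eta)B(x)+\eta\nu:\ x\in J,\ \nu\text{ a distribution on }\{0,\dots,k\}\big\}.
$$

We corrupt only the pairs $\{1,c\}$ and $\{2,c\}$. We use exchangeable vote vectors, with the signs reversed when the pair is presented in the opposite order. The laws $q^{1c}$ and $q^{2c}$ of the number of positive votes can then be chosen freely in $\mathcal Q$, except that in the second family we take them to be the same for all $c$. These instances form a compact set, on which all vote-count probabilities are bounded away from zero.

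**Step 2: Symmetrization and smoothing.** Let $\bar\ell_t$ be the average of $\ell_v$ over the vectors with $t$ positive votes, and put $\ell_t(\Delta)=\bar\ell_t(\Delta)+\bar\ell_{k-t}(-\Delta)$. On our instances,

$$
\mathcal L(r)=\sum_{i<j}\sum_tq^{ij}_t\,\ell_t(r_i-r_j),\qquad \ell_t(\Delta)=\ell_{k-t}(-\Delta).
$$

The $\ell_t$ are not all constant, since otherwise $r=0$ would be a minimizer. They are bounded below, so the even convex function $\sum_t\ell_t$ tends to infinity in both directions. Hence $\mathcal L$ is coercive on $\{r_1=0\}$, uniformly over the instances.

Convolve each $\ell_t$ with a smooth even probability density supported on $[-\varepsilon,\varepsilon]$, and add $\varepsilon\Delta^2$. The new losses have the same symmetry, dominate the old ones, and converge to them locally uniformly. For small $\varepsilon$, they still place $y_1$ strictly first on every instance. Otherwise, compactness would give a convergent sequence of failing instances and minimizers, whose limit would be a failure of the original objective. We may therefore assume that every $\ell_t$ is smooth and strongly convex.

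**Step 3: The least favorable instance.** Put $g_t=-\ell_t'$ and $g(\Delta;q)=\sum_tq_tg_t(\Delta)$. Define

$$
g^-(\Delta)=\min_{q\in\mathcal Q}g(\Delta;q),\qquad g^+(\Delta)=\max_{q\in\mathcal Q}g(\Delta;q).
$$

Both functions are continuous and decrease at a rate bounded away from zero. Form an auxiliary objective by replacing the term for each pair $(1,c)$ with an antiderivative of $-g^-$, and the term for each pair $(2,c)$ with an antiderivative of $-g^+$. This objective is strongly convex modulo shifts. Let $r$ be its minimizer.

Choose $q^{1c}$ attaining $g^-(r_1-r_c)$ and $q^{2c}$ attaining $g^+(r_2-r_c)$. In the second family, symmetry and uniqueness make all $r_c$ equal, so these choices can be made independently of $c$. The true objective of this instance has the same gradient at $r$ as the auxiliary objective. Thus $r$ is its minimizer, and $r_1>r_j$ for all $j\ne1$.

Let $\varphi=g(r_1-r_2;B(\gamma))$. The first-order conditions for $r_1$ and $r_2$ are

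$$
\sum_cg^-(r_1-r_c)=-\varphi,\qquad\sum_cg^+(r_2-r_c)=\varphi .
$$

Since $r_1>r_2$ and $g^+$ is strictly decreasing,

$$
-\varphi\le\sum_cg(r_1-r_c;q)<\varphi\qquad\text{for all }q\in\mathcal Q. \tag{4}
$$

In particular, $\varphi>0$.

**Step 4: The polynomials.** Define

$$
F_t=\frac{(n-2)g_t(0)}{\varphi},\qquad E_t=-\frac1\varphi\sum_cg_t(r_1-r_c),\qquad h_t=F_t+E_t .
$$

The symmetry of the losses makes $F$ odd. Since $r_1>r_c$ and each $g_t$ is decreasing, $h_t\ge0$. Since $r_1>r_2$, we have $g(0;B(\gamma))\ge\varphi$, so $F(\gamma)\ge n-2$. Taking $q=B(x)$ in (4) gives $|E|\le1$ on $J$. Taking $\nu$ to be a point mass gives $|(1-\eta)E(x)+\eta E_t|\le1$, and hence $|E_t|\le2/\eta$.

The relations $F_t\ge-E_t$ and $F_t=-F_{k-t}$ also give

$$
|F_t|\le\max_s|E_s|,\qquad 0\le h_t+h_{k-t}\le2\max_s|E_s|. \tag{5}
$$

In the second family, let $\varepsilon_0\to0$. The polynomials $E$ are bounded on a fixed interval, so by (5) all coefficients stay bounded. A subsequential limit satisfies $|E|\le1$ on $[\gamma,1]$. ∎

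### B.2 Proof of Theorem 4.1

**Upper bound.** Take $d=\lceil(\ln n)/\gamma\rceil$, so that $w(-\gamma)\le w(\gamma)/n^2$. If $\eta=0$, then $k=d$ suffices by Theorem 3.2.

Suppose $0<\eta\le n^{-4}$. Each corrupted weight lies between $(1-\eta)w(x_{ij})$ and $(1-\eta)w(x_{ij})+\eta$, and (3) holds with these weights. A single misordered pair across a cut with margin $\gamma$ would give

$$
\frac{(1-\eta)w(\gamma)}2\le\frac{n^2}4\Big(\frac{(1-\eta)w(\gamma)}{n^2}+\eta\Big).
$$

This implies $(1-\eta)w(\gamma)\le n^2\eta\le\sqrt\eta$. It therefore suffices to arrange $w(0)\ge2\sqrt\eta$.

Set

$$
j=\min\Big\{d,\ \Big\lfloor\log_4\frac1{2\sqrt\eta}\Big\rfloor\Big\}\ge1,\qquad s=\lceil d/j\rceil,\qquad k=4js^2 .
$$

A sum of $4s^2$ fair signs takes each value with probability at most $1/(2s)$, and it has at most $s$ possible values in $(-s,s)$. By symmetry, it is at least $s$ with probability at least $1/4$. Using $j$ independent blocks, the sum $\Sigma$ of $k$ fair signs satisfies $\Pr(\Sigma\ge d)\ge4^{-j}$. Hence

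$$
w(0)\ge\tfrac12\Pr(|\Sigma|\ge d)\ge4^{-j}\ge2\sqrt\eta .
$$

Finally, $k\le16d^2/j=O\big(d+d^2/\ln(1/\eta)\big)$.

**Lower bound.** Below, $C$ denotes an absolute constant that may change from line to line. The *$R$-ellipse* of an interval is the image of $\{(z+z^{-1})/2:|z|=R\}$ under the affine map from $[-1,1]$ to that interval. We use two classical facts about a polynomial $Q$ with $|Q|\le1$ on the interval.

- **Bernstein's inequality.** We have $|Q|\le R^{\deg Q}$ on and inside the $R$-ellipse.
- **Hadamard's three-circles theorem.** If $|Q|\le M$ on the $R$-ellipse, where $M\ge1$, then $|Q|\le M^{\ln R'/\ln R}$ on and inside the $R'$-ellipse for $1<R'\le R$.

Take $E,F,h$ from Lemma 4.3.

*Step 1: Choice of scales.* The polynomial

$$
\sum_t\binom ktE_ts^t=(1+s)^kE\Big(\frac{s-1}{s+1}\Big)
$$

is bounded by $4^k$ on $[5/3,3]$. Bernstein's inequality and Cauchy's estimate on $|s|=1$ give $3\max_t|E_t|\le e^{C_0k}$ for an absolute constant $C_0\ge1$. Put

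$$
L=\min\{C_0k,\ \ln(6/\eta)\}\ge1,\qquad\Lambda=\sqrt{kL},\qquad a=\frac12\sqrt{\frac L{C_0k}}\le\frac12 .
$$

Then $3\max_t|E_t|\le e^L$, $L/a=2\sqrt{C_0}\,\Lambda$, $ka\le\Lambda$, and $ka^2\le L/4$. We will prove that

$$
F(\gamma)\le e^{C\gamma\Lambda}-1. \tag{6}
$$

If $\gamma\ge a/100$, then $L\le C\gamma\Lambda$, and (5) gives $F(\gamma)\le e^L\le e^{2L}-1$, as required. Otherwise put

$$
\delta=\max\Big\{\gamma,\frac a{100L}\Big\}\le\frac a{100},\qquad H=1+h(0).
$$

The product $\delta\Lambda$ is bounded below by a positive absolute constant, so constant factors can be absorbed into $e^{C\delta\Lambda}$.

*Step 2: Folding.* Define

$$
h^\flat=\sum_th_tB_{\min(t,k-t)},\qquad G=h^\flat-E .
$$

The difference $h-h^\flat$ is odd, so $G=F-(h-h^\flat)$ is odd. For $t\le k/2$ and $x\in[0,1]$, we have $B_t(x)\le B_t(0)$. Hence $0\le h^\flat\le h^\flat(0)=h(0)$ on $[0,1]$, and $|G|\le H$ on $[\delta,a]$. By (5), all coefficients of $h$, $h^\flat$, and $G$ are at most $e^L$ in absolute value.

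*Step 3: Growth of the positive parts.* For complex $z$ and $p\ge1$, the inequality $|1\pm z|^2\le e^{\pm2\operatorname{Re}z+|z|^2}$ gives

$$
\sum_tB_t(0)\left|\frac{B_t(z)}{B_t(0)}\right|^p=\Big(\frac{|1+z|^p+|1-z|^p}2\Big)^k\le e^{kp^2|z|^2}. \tag{7}
$$

Let $f$ be $h$ or $h^\flat$, let $p=a/\delta$, and let $|z|\le11\delta$. Hölder's inequality with the nonnegative weights $f_tB_t(0)$ gives

$$
|f(z)|\le f(0)^{1-1/p}\big(e^{L+kp^2|z|^2}\big)^{1/p}\le He^{L\delta/a+121ka\delta}\le He^{C\delta\Lambda}.
$$

*Step 4: Growth of the odd part.* Since $G$ is odd, $Q(u)=G(\sqrt u)^2/H^2$ is a polynomial. It is bounded by $1$ on $[\delta^2,a^2]$. The $2$-ellipse of this interval lies in $|u|\le2a^2$, where (7) with $p=1$ gives $|Q|\le e^{3L}$.

Now let $|u|\le121\delta^2$. Its normalized coordinate $\zeta=(a^2+\delta^2-2u)/(a^2-\delta^2)$ satisfies $|\zeta-1|\le245\delta^2/a^2$. Therefore $|\zeta|+|\zeta^2-1|^{1/2}\le1+32\delta/a$, and $u$ lies within the $(1+32\delta/a)$-ellipse. The three-circles theorem gives $|Q(u)|\le e^{CL\delta/a}$. Together with Step 3, this shows that

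$$
|E(z)|\le|h^\flat(z)|+|G(z)|\le He^{C\delta\Lambda}\qquad\text{for }|z|\le11\delta .
$$

*Step 5: Bounding $H$.* We have $|E|\le1$ on $[\delta,2\delta]$. The $36$-ellipse of this interval lies in $|z|\le11\delta$, and the origin lies inside its $6$-ellipse. The three-circles theorem gives

$$
H-1=h(0)=E(0)\le\big(He^{C\delta\Lambda}\big)^{1/2}.
$$

Thus $H\le4e^{C\delta\Lambda}$, and $|F|\le|h|+|E|\le e^{C\delta\Lambda}$ on $|z|\le\delta$. Since $F(0)=0$, the Schwarz lemma gives

$$
F(\gamma)\le\frac\gamma\delta\,e^{C\delta\Lambda}\le C\gamma\Lambda\,e^{C\gamma\Lambda}.
$$

Here we used $1/\delta\le C\Lambda$ and $\delta\Lambda\le\gamma\Lambda+1$. Enlarging $C$ proves (6).

Since $F(\gamma)\ge n-2$, we obtain $\ln(n-1)\le C\gamma\sqrt{kL}$. The bound $L\le C_0k$ gives $k\ge c(\ln n)/\gamma$. The bound $L\le2\ln(1/\eta)$ gives $k\ge c(\ln n)^2/(\gamma^2\ln(1/\eta))$. ∎

### B.3 Proof of Theorem 4.2

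Write $k=2N$ and $b_t(x)=(1+x)^t(1-x)^{k-t}$. Both directions use one linear functional, which vanishes on odd polynomials and is positive on every $b_t$.

**The functional.** For distinct $x_0,\dots,x_N\in(0,1]$, put $u_j=x_j^2$. For $\deg f\le k$, define

$$
\mathcal I(f)=\frac1\pi\int_{\mathbb R}\frac{f(\mathrm is)\,ds}{\prod_{j=0}^N(s^2+u_j)}
=\sum_{j=0}^N\frac{f(x_j)}{x_j\prod_{l\ne j}(u_l-u_j)}. \tag{8}
$$

The second expression follows by taking residues in the lower half-plane. The first shows that $\mathcal I$ vanishes on odd polynomials.

Let $Z_x$ be the integer random variable with $\Pr(Z_x=l)=x\big(\frac{1-x}{1+x}\big)^{|l|}$, where $Z_1=0$. Summing geometric series gives

$$
\mathbb Ee^{2\mathrm i\theta Z_x}=\frac{x^2}{\sin^2\theta+x^2\cos^2\theta},
\qquad
\mathbb Ee^{\lambda Z_x}=\frac{x^2(1-\xi^2)}{x^2-\xi^2}, \tag{9}
$$

where $e^\lambda=\frac{1+\xi}{1-\xi}$ and $0\le\xi<x$. Let $Z=\sum_jZ_{x_j}$, with independent summands. Substituting $s=\tan\theta$ in (8) yields

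$$
\mathcal I(b_t)=\frac1\pi\int_{-\pi/2}^{\pi/2}\frac{e^{2\mathrm i(t-N)\theta}\,d\theta}{\prod_j(\sin^2\theta+u_j\cos^2\theta)}=\frac{\Pr(Z=t-N)}{\prod_ju_j}. \tag{10}
$$

**The exponent.** For $0\le\xi\le\gamma$, define $\alpha(\xi)\ge0$ by $\cosh\alpha=\frac{1+\gamma^2-2\xi^2}{1-\gamma^2}$. Equivalently,

$$
e^{\alpha/2}=\frac{\sqrt{1-\xi^2}+\sqrt{\gamma^2-\xi^2}}{\sqrt{1-\gamma^2}} .
$$

Then

$$
\kappa(\gamma)=\max_{0\le\xi\le\gamma}\Big[\ln\frac{1+\gamma}{1-\xi}+\frac{\alpha(\xi)}2\Big]. \tag{11}
$$

Indeed, the derivative of the bracket is $\frac1{1-\xi}-\frac\xi{\sqrt{(1-\xi^2)(\gamma^2-\xi^2)}}$. It changes sign once, from positive to negative, where $2\xi^2=\gamma^2(1+\xi)$. This point is $\xi_*$, and substitution gives the formula in Section 4.2.

**Proof of (b).** Suppose such an objective exists, and take $E,F,h$ from Lemma 4.3 with $|E|\le1$ on $[\gamma,1]$. Choose $u_0,\dots,u_N$ to be the extremal points of the degree-$N$ Chebyshev polynomial on $[\gamma^2,1]$. This polynomial alternates between $\pm1$ at these points, so

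$$
A:=\sum_j\prod_{l\ne j}|u_l-u_j|^{-1}
$$

equals its leading coefficient $2^{N-1}\big(\frac2{1-\gamma^2}\big)^N$. On $[-1,1]$, the monic polynomial vanishing at the extremal points is $2^{1-N}(\zeta^2-1)U_{N-1}(\zeta)$, where $U_{N-1}$ is the Chebyshev polynomial of the second kind. Hence, for $0\le\xi<\gamma$,

$$
A\prod_j(u_j-\xi^2)=\sqrt{(1-\xi^2)(\gamma^2-\xi^2)}\,\sinh\big(N\alpha(\xi)\big)\le\frac\gamma2e^{N\alpha(\xi)}. \tag{12}
$$

The law of $Z$ is symmetric and log-concave, being a convolution of such laws. Thus $\Pr(Z=t-N)\ge\Pr(Z=N)$ for $0\le t\le k$. Since $F$ is odd and $h_t\ge0$, equations (8) and (10) give

$$
\frac A\gamma\ge\mathcal I(E)=\mathcal I(h)\ge h(0)\,\frac{\Pr(Z=N)}{\prod_ju_j}. \tag{13}
$$

Tilt the law of $Z$ by $e^{\lambda Z}$, choosing $\xi\in(0,\gamma)$ so that the tilted mean is $N$. This is possible because $\gamma$ is one of the $x_j$, so the mean increases from $0$ to infinity. Let $p$ be the tilted mass function. By (9),

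$$
\frac{\Pr(Z=N)}{\prod_ju_j}=p(N)\,\frac{(1-\xi)^k(1-\xi^2)}{\prod_j(u_j-\xi^2)}. \tag{14}
$$

We next bound $p(N)$ from below. Positive tilting decreases the expected negative part of each summand, and $\mathbb E|Z_x|=(1-x^2)/(2x)$ before tilting. Therefore

$$
\mathbb E_p|Z|\le N+\frac{N+1}{2\gamma}\le\frac k\gamma .
$$

Let $q$ be the mass function of $Z_\tau$, where $\tau=\gamma/(2k)$. Apply Jensen's inequality to the concave interpolation of $\ln p$, and then Gibbs' inequality:

$$
\ln p(N)\ge\mathbb E_p\ln p(Z)\ge\mathbb E_p\ln q(Z)\ge\ln\tau-\frac k\gamma\ln\frac{1+\tau}{1-\tau}\ge\ln\frac\tau3 .
$$

The last step uses $\ln\frac{1+\tau}{1-\tau}\le2\tau\ln3$ for $\tau\le1/2$. Thus $p(N)\ge\gamma/(6k)$.

Combining this with (11)–(14) and $h(\gamma)\le(1+\gamma)^kh(0)$ gives

$$
n-2\le F(\gamma)\le1+h(\gamma)\le1+\frac{3k}{\gamma(1-\gamma^2)}e^{\kappa(\gamma)k},
$$

contrary to the hypothesis of (b).

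**Proof of (a).** We first construct the polynomials and then turn them into a loss.

Let $u_1,\dots,u_N$ be the zeros of the degree-$N$ Chebyshev polynomial on $[\gamma^2,1]$, and put $W(u)=\prod_{j=1}^N(u_j-u)$. Treat $x_0=x$ as a variable, and set $E(x)=xW(x^2)\,\mathcal I(b_k)$. By (8),

$$
E=h-F,\qquad h(x)=(1+x)^k,
$$

where $F$ is a linear combination of the odd polynomials $xW(x^2)/(x^2-u_j)$. Let $Z'=\sum_{j=1}^NZ_{x_j}$. By (10) and continuity,

$$
E(x)=\frac{W(x^2)}{W(0)}\cdot\frac{\Pr(Z_x+Z'=N)}x\qquad\text{for }0<x\le1. \tag{15}
$$

For $x\in[\gamma,1]$ and $\xi=\xi_*$, we have $\Pr(Z_x=l)\le xe^{-\lambda l}$ for all $l$. The last factor in (15) is therefore at most

$$
e^{-\lambda N}\,\mathbb Ee^{\lambda Z'}=(1-\xi_*)^k\,\frac{W(0)}{W(\xi_*^2)} .
$$

Since $W$ is a multiple of the Chebyshev polynomial, it follows that

$$
|E(x)|\le\frac{(1-\xi_*)^k}{\cosh\big(N\alpha(\xi_*)\big)}\le\omega:=2(1+\gamma)^ke^{-\kappa(\gamma)k}\qquad\text{on }[\gamma,1].
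$$

Formula (15) also gives $E\ge0$ on $[0,\gamma]$ and $|E|\le1$ on $[0,1]$. For $x\in[0,1]$, we then have $E(-x)=(1+x)^k+(1-x)^k-E(x)\ge1$. Hence $E\ge-\omega$ on all of $[-1,1]$.

Let $M=\max_t|F_t|$. For a panel with $t$ positive votes, use the loss

$$
\ell_t(\Delta)=-F_t\Delta+(h_t+2\omega)(\Delta-1)_++(h_{k-t}+2\omega)(-\Delta-1)_++M(|\Delta|-n)_+ .
$$

It is convex and bounded below. It also satisfies $\ell_t(\Delta)=\ell_{k-t}(-\Delta)$, so we may sum over unordered pairs. At margin $x$, the expected loss has slope $-F(x)$ on $(-1,1)$ and slope $E(x)+2\omega>0$ on $(1,n)$. In particular, minimizers exist on every profile.

At a minimizer, no two consecutive rewards in sorted order differ by more than $1$. Otherwise, slightly lowering all rewards above that gap would reduce the loss of every pair crossing it. All reward differences are therefore at most $n-1$.

Suppose $y_i$ is a Condorcet winner with margin $\gamma$ and $r_i\le r_j$ for some $j\ne i$. Consider the right derivative of the objective in $r_i$. The pair $\{i,j\}$ contributes at most $-F(x_{ij})\le\omega-(1+\gamma)^k$, and every other pair containing $i$ contributes at most $3\omega$. The total is at most

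$$
(3n-5)\omega-(1+\gamma)^k<0,
$$

because $6n\le e^{\kappa(\gamma)k}$. This contradicts minimality. Condorcet consistency follows, and it implies majority consistency.

Finally, an objective with an odd panel size can ignore one additional vote. Parts (a) and (b) therefore give the stated asymptotic formula for $k^*(n,\gamma,0)$. ∎
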